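\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SUD}{\mathrm{SUD}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\sub}{\trianglelefteq}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\nx}{\mathit{next}}

\title{The Complexity of Unification with Bound Set Constructors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairs, tuples and records are commonly encoded as nested sets. Each
encoding is a set constructor with a unification problem of its own, and
we ask how the complexity of this problem depends on the constructor. We
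consider bound constructors, that is, those without set variables. They
are interpreted over hereditarily finite sets with individuals, and ground
sets may be used as constants.

We prove that unification is NP-complete unless every constructor is
\emph{tame}, meaning that its failures of injectivity are given by a
finite table. This yields a decidable P versus NP-complete dichotomy in
three cases: one constructor without ground subterms, one constructor in
which each variable occurs at a single depth, and any finite family of
constructors with private tags. In the first case the criterion is
injectivity. The dichotomy does not extend to all finite families unless
$\mathrm{P}=\mathrm{NP}$: every problem in NP is polynomial-time Turing
equivalent to unification with the singleton and one injective constructor
without ground subterms.
\end{abstract}

\noindent\emph{Keywords:} Set Unification, Set Constructors, Constraint
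Satisfaction, Complexity Dichotomy.

\section{Introduction}

A language with sets has to fix the function symbols from which its set
terms are built. Dovier, Pontelli and Rossi~\cite{DPR06} survey
unification for the two usual choices, union and element insertion, and
divide set terms into classes according to their nesting and their number
of set variables. In each of their classes, the \emph{set unification
decision} (SUD) problem is either polynomial or NP-complete. It is already
NP-complete for the class $\mathsf{nested}(0)$ of \emph{bound} set terms,
in which all sets are given by listing their members~\cite{KN86}.

A program, however, seldom uses all the terms of such a class. It builds
its data from a few patterns, and the patterns matter. With Kuratowski's
pair $\{\{X\},\{X,Y\}\}$ as the only pattern, set unification is ordinary
Herbrand unification. With the unordered pair $\{X,Y\}$ it is commutative
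unification, which is NP-complete. Any set term can serve as a constructor
in this way. Which constructors make unification hard? And are P and
NP-complete the only possible outcomes?

To our knowledge, these questions have not been studied beyond particular
constructors. We study them for bound constructors, with arbitrary ground
sets available as constants.

\subsection{Summary of the Results}

Call an equality $f(\bar x)=f(\bar y)$ a \emph{collision} of the
constructor $f$. We call $f$ tame if, outside a fixed finite set of
values, an argument can neither change in a collision nor influence it.
Our main result is that every bound constructor that is not tame has an
NP-complete unification problem. No other function symbol is needed for
this, so the reduction has to be built from the collisions of $f$,
whatever they look like.

For tame constructors, we reduce unification to a constraint satisfaction
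problem (CSP) over a finite domain, provided that the ranges of the
constructors avoid each other and the exceptional values. This condition
always holds in the three cases named in the abstract. Finally, we show
that overlapping ranges can produce every complexity within NP.
Table~\ref{tab} collects the results; its terms are defined in
Section~\ref{sec:problem}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Family of bound constructors & Complexity of SUD & \\ \hline
some constructor is not tame & NP-complete & Theorem~\ref{thm:hard}\\
one ground-free constructor & P if injective, else NP-complete
  & Theorem~\ref{thm:dich}\\
one stratified constructor & P or NP-complete & Theorem~\ref{thm:dich}\\
tagged family & P or NP-complete & Theorem~\ref{thm:dich}\\
$\{X\}$ and one injective ground-free constructor
  & any Turing degree in NP & Theorem~\ref{thm:all}
\end{tabular}
\caption{Unification with ground constants. Degrees refer to
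polynomial-time reductions.}\label{tab}
\end{table}

\subsection{Organization of the Paper}

Section~\ref{sec:problem} defines the problem and
Section~\ref{sec:examples} gives examples. Section~\ref{sec:hard} deals
with constructors that are not tame, Section~\ref{sec:tame} with tame
ones, and Section~\ref{sec:overlap} with overlapping ranges. Earlier work
is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl}
states what remains open. The longer proofs are in
Appendix~\ref{sec:proofs}.

\section{Set Constructors and Their Unification Problem}\label{sec:problem}

\subsection{Values and Terms}

Let $\mathcal U$ be a countably infinite set of individuals; these are not
sets and have no members. The universe $\HH$ of \emph{values} consists of
the individuals and the well-founded hereditarily finite sets over them.
We write $x\sub y$ if a descending membership chain, possibly of length
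zero, leads from $y$ to $x$. The \emph{rank} of $y$ is the greatest length
of such a chain. An individual $a$ \emph{occurs} in $y$ if $a\sub y$, and
the \emph{support} $\supp(y)$ is the set of these individuals.

A \emph{bound term} is a variable, an individual, or an expression
$\{s_1,\dots,s_n\}$, where $n\geq0$ and the $s_i$ are bound terms. It is
\emph{ground} if it has no variables. Its size is its number of symbol
occurrences, as in~\cite{DPR06}. The \emph{depth} of an occurrence is the
number of pairs of braces around it, and the depth of a term is the
greatest depth of a subterm. We write $(s,t)$ for $\{\{s\},\{s,t\}\}$ and
$(s_1,\dots,s_n)$ for $(s_1,(s_2,\dots,s_n))$.

Every map $\eta:\mathcal U\to\HH$ extends to $\HH$ by
$\eta(y)=\{\eta(x):x\in y\}$ for sets $y$. If $\eta$ fixes the individuals
of a term $s$, then $\eta(s(\bar x))=s(\eta\bar x)$.

\subsection{Constructors}

\begin{definition}
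A \emph{constructor} is a bound term $f(X_1,\dots,X_k)$, other than a
variable, whose variables are exactly $X_1,\dots,X_k$, with $k\geq1$. For
a finite family $\F$ of constructors, the \emph{$\F$-terms} are built from
variables and ground terms by applying members of $\F$. The problem
$\SUD(\F)$ asks whether a given system of equations between $\F$-terms has
a solution in $\HH$.
\end{definition}

We write $\SUD(f)$ when $\F=\{f\}$. A relation on $\HH$ is
\emph{definable} if it is a projection of the solution set of a system of
equations between $\F$-terms.

By naming subterms, any system can be put in \emph{normal form}, where all
equations are $X=f(\bar Y)$ with $f\in\F$, or $X=c$ with $c$ ground.
Writing out each $f$ then gives a set unification problem of linear size.
Hence $\SUD(\F)$ is in NP (see~\cite{KN92} and
\cite[Section~4.4]{DPR06}).

Each argument satisfies $x_i\sub f(\bar x)$ and has smaller rank than
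$f(\bar x)$. So a value has finitely many preimages under a fixed $f$, and
they can be listed in polynomial time. This lets us \emph{unfold the
constants} of a normal system. Take a variable $X_c$ for each value $c$
such that $c\sub c'$ for some constant $c'$ of the system. Remove each
equation $X=c$ and identify $X$ with $X_c$. Then add one equation for each
$X_c$: it is $X_c=f(X_{c_1},\dots,X_{c_k})$ if $c=f(\bar c)$ for some $f$
and $\bar c$, and $X_c=c$ otherwise. By induction on rank, these equations
force $X_c$ to have the value $c$. No remaining constant lies in the range
of a constructor.

\begin{definition}
A constructor is \emph{ground-free} if it contains neither individuals nor
$\emptyset$. It is \emph{stratified} if, for each variable, all its
occurrences have the same depth. A family $\F$ is \emph{tagged} if each
$f\in\F$ has the form $\{t_f,\{s_f\}\}$, where the $t_f$ are distinct
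individuals that occur in none of the terms $s_g$, $g\in\F$.
\end{definition}

Stratification is the condition of Quine~\cite{Qui37}; it holds for all
terms of a language in which the members of a set must have the same
simple type. A tag has the effect of wrapping $s_f$ in a free function
symbol.

\begin{definition}
A constructor $f$ is \emph{tame} if there is a finite set $D\subseteq\HH$
with the following property. Whenever $f(\bar x)=f(\bar y)$ and
$x_i\notin D$, we have $y_i=x_i$, and the equality stays true when $x_i$
and $y_i$ are both replaced by any one value. We call $D$ an
\emph{exceptional set} for $f$.
\end{definition}

A finite superset of an exceptional set is exceptional. The empty set is
exceptional exactly when $f$ is injective.

\subsection{Solved Forms}

A \emph{cell} is a set $\{\bar p(\bar b):\bar b\in\HH^r\}$, where $\bar p$
is a tuple of bound terms in parameters $B_1,\dots,B_r$, and each parameter
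is itself one of the entries of $\bar p$. The next lemma is the usual set
unification procedure, restricted to bound terms. We recall the procedure
because we shall use an invariant of it.

\begin{lemma}\label{lem:cells}
The solution set of an equation between bound terms is a computable finite
union of cells, whose entries contain only individuals of the equation. If
the equation has no ground subterm, then no entry is ground.
\end{lemma}

\begin{proof}
Delete equations $X=X$ and $a=a$. Fail if an individual is equated with a
different individual or with a term in braces. For $X=s$ or $s=X$, fail if
$X$ occurs properly in $s$; otherwise record the binding and substitute
$s$ for $X$ everywhere else. For $\{s_1,\dots,s_m\}=\{t_1,\dots,t_n\}$,
branch over the sets of equations $s_i=t_j$ that involve every $i$ and
every $j$. Each step preserves the solutions and lowers, lexicographically,
the number of unbound variables and the multiset of sizes of the pending
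equations. A successful branch gives a cell whose parameters are the
unbound variables. No step introduces an individual, and no step creates a
ground subterm if there was none.
\end{proof}

In particular, if an equation in one variable is not satisfied by all
values, then it has finitely many solutions, and they contain only
individuals of the equation.

A \emph{generic point} of a cell is obtained by giving its parameters
distinct new individuals as values. By applying maps $\eta$, we see that a
cell $C'$ which contains a generic point of $C$ contains all of $C$.

\section{Examples}\label{sec:examples}

In this section $0$ and $1$ are individuals.

\begin{description}
\item[Ordered pairs:] Kuratowski's pair, Wiener's pair
$\{\{\{X\},\emptyset\},\{\{Y\}\}\}$ and the short pair $\{X,\{X,Y\}\}$ are
injective, hence tame. The first two are stratified.

\item[Faulty pairs:] The unordered pair is not tame. Neither is
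$f(X,Y)=\{X,\{Y\}\}$, since $f(\{x\},y)=f(\{y\},x)$ for all $x$ and $y$.

\item[A forgotten bit:] The constructor $(X,\{Z,0,1\})$ confuses $Z=0$
with $Z=1$ and nothing else. It is tame, with $D=\{0,1\}$.

\item[A conditionally forgotten bit:] The constructor
\[ (X,\;Y,\;\{(Z,X),(0,Y),(1,Y)\}) \]
confuses $Z=0$ with $Z=1$ exactly when $X=Y$. Only the values $0$ and $1$
ever change in a collision. Nevertheless it is not tame, because the other
arguments decide whether the collision takes place.

\item[Graph retraction:] Let $B_1,\dots,B_m$ be disjoint finite sets of
individuals. Put $\varphi_0=X$, and let $\varphi_j$ be the term that lists
$\varphi_{j-1}(X)$ and all $\varphi_{j-1}(b)$ with $b\in B_j$. Then
$\varphi_m(x)=\varphi_m(y)$ exactly when $x=y$ or $x,y$ lie in one $B_j$.
Now take the edges of a bipartite graph $G$ as individuals. Let
$\varphi$ and $\psi$ be such terms for the partitions of the edges by left
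end and by right end. The constructor $(\varphi(X),\psi(Y))$ is stratified
and tame. Its equations can say that two unknown edges share their left or
their right end, so they express the retraction problem for $G$. Every
finite-domain CSP is polynomial-time equivalent to such a retraction
problem~\cite{FV98}. Thus tameness alone does not imply tractability.
\end{description}

\section{Constructors That Are Not Tame}\label{sec:hard}

\subsection{Which Kinds of Collision}

Write the solution set of $f(\bar X)=f(\bar Y)$ as a finite union of
cells, none contained in another. Let $D_f$ be the set of values of their
ground entries.

\begin{lemma}\label{lem:kinds}
Tameness is decidable. If $f$ is tame, then $D_f$ is an exceptional set.
If $f$ is not tame, then after reordering its arguments one of the
following holds, where $a$ and $b$ are distinct individuals not occurring
in $f$:
\begin{itemize}
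\item[\rm(A)] $f(p,\bar u)=f(q,\bar v)$ for some values such that $a$
occurs in $q$ and $q\not\sub p$;
\item[\rm(B)] $f(\bar p,a)=f(\bar q,a)$ and $f(\bar p,b)\neq f(\bar q,b)$
for some values $\bar p,\bar q$ in which $b$ does not occur.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:kinds}. The faulty pairs are of kind
(A), and the conditionally forgotten bit is of kind (B).

\subsection{The Reduction}

The relation $f(\bar x)=f(\bar y)$ is reflexive. If several reflexive
relations are composed, any one of them can make a required move while the
others stand still. This is our source of disjunction.

\begin{definition}
Let $W$ be a definable set of tuples. A \emph{switch} on $W$ consists of a
definable set of tuples called \emph{states}, a division of the states
into \emph{lower} and \emph{upper} ones, and a definable relation $\theta$
such that $\theta(w,z,z)$ holds for all $w\in W$ and all states $z$. A
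tuple $w\in W$ \emph{opens} the switch if $\theta(w,z,z')$ holds for some
lower $z$ and some upper $z'$.
\end{definition}

\begin{lemma}\label{lem:switch}
Suppose that each of two switches on $W$ is opened by some member of $W$,
but no member opens both. Then $\SUD(\F)$ is NP-hard.
\end{lemma}

\begin{proof}
Satisfiability is NP-hard for formulas in which each clause is entirely
positive or entirely negative: replace $\neg P$ by a new variable $P'$,
and add $P\vee P'$ and $\neg P\vee\neg P'$. Name the switches $+$ and $-$.
For each sign $\epsilon$, let $w_\epsilon$ open switch $\epsilon$ through
the states $z_\epsilon,z'_\epsilon$.

For each propositional variable $P$, take an unknown $U_P\in W$. For each
clause, with sign $\epsilon$ and variables $P_1,\dots,P_m$, take unknown
states $Z_0,\dots,Z_m$ of switch $\epsilon$ and require
\[ Z_0=z_\epsilon,\qquad Z_m=z'_\epsilon,\qquad
   \theta_\epsilon(U_{P_j},Z_{j-1},Z_j)\quad(1\leq j\leq m). \]
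Each requirement is expressed by a fixed system of equations.

Given a satisfying assignment, let $U_P$ be $w_+$ if $P$ is true and $w_-$
otherwise, and let each chain change state at one true literal.
Conversely, in any solution each chain passes from a lower to an upper
state, so some $U_{P_j}$ opens the switch of that clause. Make $P$ true
exactly when $U_P$ opens switch $+$. Since no $U_P$ opens both switches,
all clauses are satisfied.
\end{proof}

\begin{theorem}\label{thm:hard}
If a finite family $\F$ of bound constructors contains one that is not
tame, then $\SUD(\F)$ is NP-complete.
\end{theorem}

The proof is in Appendix~\ref{app:hard}; we describe its ideas here.
Renaming the individual $a$ in Lemma~\ref{lem:kinds} gives infinitely many
switches, and the difficulty is that one tuple may open several of them.
In case (A) we show that it can open only boundedly many. We take a tuple
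that opens the greatest number, and use all but one of its openings to
define $W$. In case (B) a single value may open all the switches. We
exclude such values by letting $W$ consist of high towers of $f$, and we
rebuild the collision on top of such a tower.

\section{Tame Constructors}\label{sec:tame}

\subsection{The Finite Structure}

Call a family $\F$ of tame constructors \emph{separated} if the ranges of
its members are pairwise disjoint, and some set $D$ that is exceptional
for all of them is disjoint from these ranges. Fix such a $D$ and an
individual $*\notin D$. Let $\lambda(x)=x$ for $x\in D$, and
$\lambda(x)=*$ otherwise. Write $x\approx y$ if $x=y$ or $x,y\in D$.
Replacing the arguments outside $D$ one at a time, we obtain from tameness
that
\begin{equation}\label{eq:table}
f(\bar x)=f(\bar y)\iff x_i\approx y_i\text{ for all $i$, and }
f(\lambda\bar x)=f(\lambda\bar y).
\end{equation}

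Let $\Gamma_\F$ be the structure with domain $D\cup\{*\}$ whose relations
are the one-element sets and, for each $f\in\F$, the relation
$K_f(\bar x,\bar y)$ given by $f(\bar x)=f(\bar y)$. The problem
$\CSP(\Gamma_\F)$ asks whether a conjunction of constraints using these
relations is satisfiable in $D\cup\{*\}$.

\subsection{Decision Algorithm}

The following steps either reject an instance of $\SUD(\F)$ or turn it
into an instance of $\CSP(\Gamma_\F)$. The middle two follow Herbrand
unification on graphs~\cite{PW78}, with $\approx$ in place of equality.

\begin{description}
\item[Normalization:] Put the system in normal form and unfold its
constants.

\item[Closure:] Compute the least equivalence $\sim$ on variables such
that, for equations $X=f(\bar Y)$ and $X'=f(\bar Y')$ with $X\sim X'$, we
have $Y_i\sim Y'_i$ for all $i$. An equation belongs to the class of its
left-hand side.

\item[Clash and Occurs Check:] Reject if a class has equations with two
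different constructors, or with a constructor and a constant, or with
constants $c\not\approx c'$. For each equation $X=f(\bar Y)$, draw edges
from the class of $X$ to the classes of the $Y_i$. Reject if this graph
has a cycle.

\item[Labelling:] Output $X=\lambda(c)$ for each equation $X=c$, and $X=*$
for each equation $X=f(\bar Y)$. Output $K_f(\bar Y,\bar Y')$ for each two
equations $X=f(\bar Y)$, $X'=f(\bar Y')$ of the same class.
\end{description}

\begin{lemma}\label{lem:finite}
For a separated family, this procedure runs in polynomial time, and its
input is solvable exactly when it outputs a satisfiable instance.
Conversely, $\CSP(\Gamma_\F)$ reduces to $\SUD(\F)$ in polynomial time.
\end{lemma}

The proof is in Appendix~\ref{app:finite}.

\subsection{The Dichotomy}

We use the theorem of Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20}, with the
criterion of~\cite{Sig10,KMM14}. Let $\Gamma$ be a finite structure with
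finitely many relations. If some operation $s$ satisfying
$s(x,y,z,x)=s(y,x,y,z)$ preserves all its relations, then $\CSP(\Gamma)$
is in P. Otherwise $\CSP(\Gamma)$ is NP-complete.

\begin{theorem}\label{thm:dich}
\leavevmode
\begin{enumerate}
\item For a ground-free bound constructor $f$, the problem $\SUD(f)$ is in
P if $f$ is injective, and NP-complete otherwise.
\item Let $\F$ consist of one stratified bound constructor, or let it be a
finite tagged family of bound constructors. If all its members are tame,
then $\F$ is separated. If, moreover, $\Gamma_\F$ is preserved by an
operation $s$ as above, then $\SUD(\F)$ is in P. In all other cases
$\SUD(\F)$ is NP-complete.
\end{enumerate}
These conditions are decidable.
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:cells}, $D_f$ is empty. So $f$ is tame exactly when
it is injective. If it is, then $\{f\}$ is separated with $D=\emptyset$,
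the structure $\Gamma_{\{f\}}$ has one element, and Lemma~\ref{lem:finite}
applies. Otherwise Theorem~\ref{thm:hard} applies.

(2) By Theorem~\ref{thm:hard}, Lemma~\ref{lem:finite} and the
Bulatov--Zhuk theorem, it suffices to show that in the tame case
$D=\bigcup_{f\in\F}D_f$ makes $\F$ separated.

For a tagged family, the only individual that is a member of a value of
$f$ is $t_f$, so the ranges are disjoint. The cells of
$f(\bar X)=f(\bar Y)$ are those of $s_f(\bar X)=s_f(\bar Y)$. Hence no tag
occurs in a member of $D$, and $D$ avoids the ranges.

Now let $f$ be stratified and of depth $m$, and let $X_i$ occur at depth
$d_i\geq1$. Say that a term \emph{fits level $d$} if its depth is at most
$m-d$ and, for all $i$, every occurrence of $X_i$ or $Y_i$ in it has depth
$d_i-d$. Both sides of $f(\bar X)=f(\bar Y)$ fit level $0$. The terms
listed in a term that fits level $d$ fit level $d+1$. The variables $X_i$
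and $Y_i$ fit only level $d_i$, and replacing one of them by a term that
fits level $d_i$ preserves fitting. Thus, throughout the procedure of
Lemma~\ref{lem:cells}, the two sides of each equation and binding fit a
common level. It follows that all members of $D_f$ have rank less than
$m$. All values of $f$ have rank at least $m$.

Decidability follows from Lemma~\ref{lem:kinds}, since $\Gamma_\F$ is
computable and has finitely many operations of arity four.
\end{proof}

\section{Two Overlapping Constructors}\label{sec:overlap}

Injective constructors with disjoint ranges give a polynomial problem, by
Lemma~\ref{lem:finite}. One overlap changes this, and it shows that
Theorem~\ref{thm:dich}(1) is sharp in the number of constructors.

\begin{theorem}\label{thm:all}
For every language $L$ in NP there is an injective ground-free bound
constructor $h$ such that, for the family $\F_L$ consisting of $h$ and the
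singleton $\{X\}$, the language $L$ reduces to $\SUD(\F_L)$ by a
polynomial-time many-one reduction, and $\SUD(\F_L)$ is decidable in
polynomial time with an oracle for $L$.
\end{theorem}

Encoding a verifier for $L$ is routine. The work lies in making sure that
no other system, with missing equations, shared variables or arbitrary
constants, asks a harder question.

\subsection{The Verifier}

Let $L\subseteq\{0,1\}^*$, and let a positive polynomial $P$ bound the
running time of a verifier for $L$. Put $w(x)=x\,1\,0^{P(|x|)}$. We may
take the witnesses for $x$ to be words over $\{\mathsf p,\mathsf q\}$ of
length exactly $|w(x)|$. A word over $\{0,1,\mathsf p,\mathsf q\}$ is
\emph{bad} if it has the form $\beta\,w(x)$, where
$\beta\in\{\mathsf p,\mathsf q\}^{|w(x)|}$ is not a witness for $x$. All
other words are \emph{good}, including the ill-formed ones.

For a function $\delta:Q^2\to Q$, put $\Delta(a_0)=a_0$ and
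\[ \Delta(a_0\cdots a_t)=
\delta\bigl(\Delta(a_0\cdots a_{t-1}),\Delta(a_1\cdots a_t)\bigr). \]
For a word $v$, let $v^{(t)}$ consist of the first $t+1$ letters of
$v\#v\#\cdots$. Then $\Delta(v^{(t)})$ is the state of the first cell at
time $t$ when the one-way cellular automaton $\delta$ runs on the cyclic
word $v\#$.

\begin{lemma}\label{lem:ca}
There are a finite set $Q\supseteq\{0,1,\mathsf p,\mathsf q,\#,\rej\}$, a
function $\delta:Q^2\to Q$, and a function $\tm$ that is computable in
polynomial time in unary notation, such that $\Delta(v^{(t)})=\rej$
exactly when $v$ is bad and $t\geq\tm(|v|)$.
\end{lemma}

This is a standard simulation; see Appendix~\ref{app:all}.

\subsection{The Constructor}

Let $Z^{[n]}$ be $Z$ inside $n$ pairs of braces. With each \emph{code} $n$
we use a fixed number $r$ of further arguments, and put
\[ \nu_n(Z,Y_1,\dots,Y_r)=\{R,\{R\},\{\{R\}\}\},\qquad
   R=(Z,Z^{[n]},Y_1,\dots,Y_r,Z). \]
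A value of $\nu_n$ has exactly three members, and it determines $n$ and
all the arguments. A ground term for it contains three disjoint subterms
that denote $Y_i$, for each $i$.

We use five \emph{node types}, each with a finite set of \emph{labels}:
\[
\begin{array}{l|ccccc}
\text{type} & \# & 0 & 1 & ? & \mathsf g\\ \hline
r & 0 & 1 & 1 & 1 & 3\\
\text{labels} & \# & 0 & 1 & \mathsf p,\ \mathsf q & \text{subsets of }Q
\end{array}
\]
Give each pair of a type $\tau$ and a label $\ell$ its own code $n\geq1$,
and write $\tau^\ell(\bar Y)$ for $\nu_n(Z,\bar Y)$. The argument $Z$ is
omitted from the notation; it serves only to avoid ground subterms.

The first four types build lists. A \emph{gate} $\mathsf g^S(U,I,T)$
carries a set $S$ of states for position $I$ of list $U$ at time $T$,
where times are lists of zeros. For $\tau\in\{0,1,?\}$, let $C_\tau$ be
the equation $I=\tau^\ell(J)$. For $\tau=\#$, let it be $I=\#^\ell$, and
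read $J$ as $U$ below. We define nine \emph{templates}:
\[
\begin{array}{lll}
\mathit{Init}_\tau: & C_\tau,\quad T=\#^{\#},\quad G=\mathsf g^S(U,I,T)
   & \text{with }\ell\in S;\\[3pt]
\mathit{Step}_\tau: & C_\tau,\quad T'=0^0(T),\quad G=\mathsf g^S(U,I,T'),\\
 & G_1=\mathsf g^{S_1}(U,I,T),\quad G_2=\mathsf g^{S_2}(U,J,T)
   & \text{with }\delta(S_1\times S_2)\subseteq S;\\[3pt]
\mathit{Test}: & G=\mathsf g^S(U,U,T) & \text{with }\rej\notin S.
\end{array}
\]
A template states that its equations hold for some labels that meet the
side condition. It is therefore a finite disjunction of conjunctions of
equations, and each template is satisfiable. Labels are not variables of
the template, so a system cannot equate the labels of two nodes directly.

Such a formula is equivalent to one equation in the same variables, since
\begin{align*}
s=s'\ \wedge\ t=t' &\iff (s,t)=(s',t'),\\
s=s'\ \vee\ t=t' &\iff \{(s,t),(s',t')\}=\{(s,t'),(s',t)\}.
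\end{align*}
Write the nine templates in disjoint blocks of variables, let $\bar X$
list all these variables, and let $s=s'$ be equivalent to the conjunction
of the templates. Define
\[ e(\bar X)=\nu_0(\bar X,s),\qquad
   h(\bar X)=\{\nu_0(\bar X,s),\ \nu_0(\bar X,s')\}. \]
Both terms are ground-free and injective, and
\begin{equation}\label{eq:overlap}
h(\bar x)=\{y\}\iff y=e(\bar x)\text{ and $\bar x$ satisfies the nine
templates}.
\end{equation}
Thus one equation between $\F_L$-terms imposes any chosen template on any
chosen variables: use new variables for $y$ and for the other eight
blocks.

\subsection{Decision Algorithm}

The algorithm works with \emph{definitions} $X=\phi(\bar Y)$. The
\emph{head} $\phi$ is $h$, the singleton, $e$, a node type with an unknown
label, or a constant outside all of their ranges. Distinct heads have
disjoint ranges, except for $h$ and the singleton.

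\begin{description}
\item[Normalization:] Put the system in normal form and unfold its
constants, using all the heads. When $c$ is a node, the label in the
definition of $X_c$ is \emph{fixed} to be the label of $c$.

\item[Decomposition:] While some variable has two definitions, do the
following. If their heads agree, identify corresponding arguments and
labels and keep one definition, failing if two fixed labels differ. If
they are $X=h(\bar Y)$ and $X=\{V\}$, replace the first by $V=e(\bar Y)$
and by the equations and side conditions of the templates on $\bar Y$,
with new unknown labels. In all other cases fail.

\item[Occurs Check:] Fail if the definitions are cyclic.

\item[Labelling:] Decide whether the labels that are not fixed can be
chosen so as to meet all side conditions.
\end{description}

\begin{lemma}\label{lem:labels}
The Labelling step can be carried out in polynomial time with an oracle
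for $L$.
\end{lemma}

The reason is that a test restricts the unknown letters of a list only if
the whole computation on that list is present. Moreover, the input lies
below the witness in the list, so two lists that share an unknown witness
letter have the same input. Appendix~\ref{app:all} gives the proof and
completes that of Theorem~\ref{thm:all}.

\subsection{Discussion}

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$, and consider the families that consist
of the singleton and one injective ground-free bound constructor. For some
of them $\SUD$ is neither in P nor NP-complete, and it is undecidable for
which of them it is in P.
\end{corollary}

\begin{proof}
Ladner~\cite{Lad75} gives a language in NP that is neither in P nor
NP-hard under polynomial-time Turing reductions; apply
Theorem~\ref{thm:all} to it. For the second claim, given a Turing machine
$M$, let $L_M$ consist of the satisfiable formulas $\varphi$ such that $M$
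halts on the empty input within $|\varphi|$ steps. This language is
NP-complete if $M$ halts and empty otherwise. The constructor $h$ is
computable from a clocked verifier for $L_M$, hence from $M$.
\end{proof}

\section{Related Work}\label{sec:related}

\begin{description}
\item[Set unification.] Kapur and Narendran~\cite{KN86,KN92} proved
NP-completeness for set matching and set unification. The classification
in~\cite{DPR06} is our starting point; we refine its class
$\mathsf{nested}(0)$ by the constructors in use. Cantone et
al.~\cite{CDMO21} classify fragments of Boolean set theory according to
the operators and relations allowed, and Bodirsky, Hils and
Krimkevich~\cite{BHK11} study tractable languages of Boolean set
constraints. Nesting is absent from both settings.

\item[General hardness criteria.] The closest precedent for
Theorem~\ref{thm:hard} is the criterion of Schulz~\cite{Sch97} for
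$E$-unification with free function symbols. It covers, among others, all
regular theories with a commutative or an associative symbol. Our theorem
uses ground sets as constants instead of free function symbols. It applies
to collisions that need not be identities between $\F$-terms, and for a
ground-free constructor it has a converse.

\item[Equations over a fixed algebra.] Systems of equations with constants
have been classified for many finite algebras by Larose and
Z\'adori~\cite{LZ06} and by Kl\'{\i}ma, Tesson and
Th\'erien~\cite{KTT07}. Theorem~\ref{thm:dich} is a result of this kind
for a class of infinite algebras. Reduction to the Bulatov--Zhuk theorem
has been used for other infinite structures, for example by Bodirsky and
Mottet~\cite{BM18}.

\item[Classes without a dichotomy.] Feder and Vardi~\cite{FV98} showed
that several logical extensions of finite-domain CSP represent every
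problem in NP. Bodirsky and Grohe~\cite{BG08} showed that infinite-domain
CSPs represent every decision problem. The idea of making a constraint
vacuous until a complete computation is present comes from~\cite{FV98}.
Merging disjunctions into one equation is familiar from word
equations~\cite{KMP00}.
\end{description}

\section{Conclusions}\label{sec:concl}

For bound constructors with ground constants, every failure of tameness
makes set unification NP-complete. For one ground-free or stratified
constructor, and for tagged families, what remains is a finite-domain CSP,
and this gives a decidable dichotomy. Two injective constructors with
overlapping ranges already realize every polynomial-time Turing degree in
NP.

We have not classified all single constructors. The bound case left open
is that of a tame constructor for which every exceptional set meets its
own range; such a constructor is neither ground-free nor stratified. We
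also leave open the classification of single constructors with set
variables.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{The Two Kinds of Collision}\label{app:kinds}

Call a value \emph{plain} if all individuals that occur in it occur in
$f$. We first note:
\begin{quote}
$(\dagger)$ If (A) fails for every ordering of the arguments, then
$f(\bar x)=f(\bar y)$ and $x_i\neq y_i$ imply that $x_i$ and $y_i$ are
both plain.
\end{quote}
Indeed, suppose that an individual $a$ outside $f$ occurs in $y_i$, say.
If $y_i\not\sub x_i$, we have (A). Otherwise $a$ occurs in $x_i$ and
$x_i\not\sub y_i$, and we have (A) with the sides exchanged.

\begin{proof}[Proof of Lemma~\ref{lem:kinds}]
Call a cell of $f(\bar X)=f(\bar Y)$ \emph{simple} if, for each $i$, the
entries for $X_i$ and $Y_i$ are both ground, or are one parameter that
occurs nowhere else. If all the cells are simple, then $D_f$ is
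exceptional.

Suppose that (A) and (B) both fail for every ordering of the arguments.
Let $(\bar p,\bar q)$ be a generic point of a cell $C$. Consider a
parameter, with value $a$. It is an entry of $C$, so $(\dagger)$ gives
$p_j=q_j=a$ for some $j$. Assume that $a$ also occurs in $p_i$ or $q_i$
with $i\neq j$. Replace $p_j$ and $q_j$ by a new individual $b$. As (B)
fails, the new point is a collision, so it lies in some cell $C'$. Mapping
$b$ to $a$ shows that $C'$ contains $(\bar p,\bar q)$. Hence
$C\subseteq C'$, and so $C=C'$. But at a point of $C$ where the parameter
has the value $b$, this individual also occurs at position $i$, a
contradiction. Thus each parameter fills both entries of one position and
occurs nowhere else, and $C$ is simple.

Conversely, suppose that (A) or (B) holds. Given a finite set $D$, we can
rename $a$ so that it occurs in no member of $D$. The collision then shows
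that $D$ is not exceptional, so $f$ is not tame.

Therefore $f$ is tame exactly when all the cells are simple. This is
decidable, since the cells are computable and containment between them is
tested at a generic point.
\end{proof}

\subsection{NP-Hardness}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $f(X_1,\dots,X_k)\in\F$ not be tame. We construct two switches as in
Lemma~\ref{lem:switch}.

\medskip\noindent\emph{Case 1: (A) holds.}
Put $S=\supp(f(p,\bar u))\setminus\{a\}$; this set includes the
individuals of $f$. Call the individuals outside $S$ \emph{colours}. For a
colour $c$, let $\pi_c$ exchange $a$ and $c$. Define a switch $\sigma_c$
on $\HH^{k-1}$ as follows. Its states are the values $z$ such that
$f(z,\bar w)=\pi_c f(p,\bar u)$ for some $\bar w$. A state $z$ is upper if
$\pi_c q\sub z$. Its relation is
\[ \theta(\bar w,z,z')\iff
   \exists\bar w'\;\; f(z,\bar w)=f(z',\bar w'). \]
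All states of $\sigma_c$ have support within $S\cup\{c\}$, and $c$ occurs
in the upper ones. The tuple $\bar u$ opens $\sigma_a$ through $p$ and
$q$.

We claim that the number of switches $\sigma_c$ opened by one tuple
$\bar w$ is bounded independently of $\bar w$. Let $n$ be the size of $f$,
and let $d$ be the greatest depth of $X_1$ in $f$. Call a value
\emph{exposed} if it is reached from an entry of $\bar w$ by a descending
membership chain of length at most $d$, in which every value but the last
has at most $n$ members. At most $k(n+1)^d$ values are exposed.

Suppose that $f(z,\bar w)=f(z',\bar w')$, with $z$ lower and $z'$ upper in
$\sigma_c$. A deepest occurrence of $X_1$ gives a chain
\[ f(z',\bar w')=v_0\ni v_1\ni\dots\ni v_d=z', \]
where $v_0,\dots,v_{d-1}$ have at most $n$ members each. Follow this chain
in the term $f$ evaluated at $(z,\bar w)$. That is, choose nested subterms
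at depths $0,1,\dots$ with values $v_0,v_1,\dots$, stopping at a variable
or at depth $d$. There are three possibilities.
\begin{itemize}
\item We stop at $X_1$. Then $z'\sub z$, so $z$ is upper, which is false.
\item We stop at another variable. Then $z'$ is exposed.
\item We stop at a subterm at depth $d$ that is not a variable. It does
not contain $X_1$, by the choice of $d$, and it does not contain $c$. Its
value is $z'$, in which $c$ occurs. So $c$ occurs in an entry $w_j$ with
$w_j\sub z'$, and $w_j$ is exposed.
\end{itemize}
Hence some exposed value has $c$ as its only colour. Different colours
need different exposed values, which proves the claim.

Choose $\bar w^*$ that opens the greatest possible number of these
switches, say $\sigma_{c_1},\dots,\sigma_{c_m}$ with $m\geq1$. Let it open
$\sigma_{c_j}$ through $z_j,z'_j$. The set
\[ W=\{\bar w:\theta(\bar w,z_j,z'_j)\text{ for }1\leq j<m\} \]
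is definable. Take a further colour $c'$. Exchanging $c_m$ and $c'$ fixes
$z_j$ and $z'_j$ for $j<m$, so it preserves $W$, and it carries
$\sigma_{c_m}$ to $\sigma_{c'}$. Thus each of these two switches is opened
by a member of $W$. A member that opened both would open $m+1$ switches,
contrary to the choice of $m$.

\medskip\noindent\emph{Case 2: (A) fails for every ordering, and (B)
holds.}
Put $S=\supp(f(\bar p,a))\setminus\{a\}$, so that $b\notin S$. The set
\[ A=\{\bar z:f(\bar z,a)=f(\bar p,a)\} \]
is finite, and its members have support within $S\cup\{a\}$. Call
$\bar z\in A$ lower if $f(\bar z,b)=f(\bar p,b)$, and upper otherwise.
Then $\bar p$ is lower and $\bar q$ is upper. For lower $\bar z$ and upper
$\bar z'$, the equation
\begin{equation}\label{eq:open}
f(\bar z,X)=f(\bar z',X)
\end{equation}
fails at $b$, so by Lemma~\ref{lem:cells} it has finitely many solutions.
Let $N\geq1$ exceed the ranks of all solutions of all these equations. Put
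$\hat f(X)=f(X,\dots,X)$, and let $W$ be the range of the iterate
$\hat f^N$. It is definable, and its members have rank at least $N$.

Let $\eta$ send $a$ to $\hat f^N(a)$ and fix the other individuals. Its
extension to $\HH$ is injective. To see this, let $\rho(v)$ be the
greatest length of a membership chain from $v$ to $a$, or $-\infty$ if
there is none. Then $\rho(\eta v)=\rho(v)+\rho(\eta a)$, so
$\eta v=\eta a$ only for $v=a$. Any other individual is the image of
itself only. For two sets with the same image, use induction on their
members.

We next check that
\[ \eta A=\{\bar z:f(\bar z,\eta a)=f(\eta\bar p,\eta a)\}. \]
The inclusion from left to right is clear. If $\bar z$ is in the
right-hand side, then by $(\dagger)$ each $z_i$ is $\eta p_i$ or is plain.
So $\bar z$ is the image of a tuple under $\eta$, and this tuple is in $A$
by injectivity. In particular, $\eta A$ is definable.

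Define a switch on $W$ with states $\eta A$, divided as in $A$, and with
$\theta(u,\bar y,\bar y')$ given by $f(\bar y,u)=f(\bar y',u)$. It is
opened by $\eta a\in W$. Suppose that $u\in W$ opens it. Then $u$ solves
\[ f(\eta\bar z,X)=f(\eta\bar z',X) \]
for some lower $\bar z$ and upper $\bar z'$. This equation fails at $b$,
because $\eta$ is injective and fixes $b$. By Lemma~\ref{lem:cells},
$\supp(u)\subseteq S\cup\{a\}$. If $a$ did not occur in $u$, we would have
$\eta u=u$, and by injectivity $u$ would solve~\eqref{eq:open}. Its rank
is too large for that. Hence
\[ a\in\supp(u)\subseteq S\cup\{a\}. \]
Exchanging $a$ and $b$ preserves $W$ and gives a second switch. It is
opened by some member of $W$, and $b$ occurs in every member that opens
it. So no member of $W$ opens both.
\end{proof}

\subsection{Correspondence with the Finite Structure}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
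All the steps take polynomial time. Let $\sigma$ solve the normalized
system. We show, by induction on the construction of $\sim$, that
$X\sim X'$ implies $\sigma X\approx\sigma X'$. If there are equations
$X=f(\bar Y)$ and $X'=f(\bar Y')$ with $\sigma X\approx\sigma X'$, then
these two values lie outside $D$. They are therefore equal,
and~\eqref{eq:table} gives $\sigma Y_i\approx\sigma Y'_i$.

In particular, all variables of a class that has a constructor equation
take the same value. Since the ranges are disjoint and contain no
remaining constant, there is no clash. Ranks would strictly decrease
around a cycle, so there is no cycle. By~\eqref{eq:table}, $\lambda\sigma$
satisfies the output.

Conversely, let $\ell$ satisfy the output. The relation $\sim$ is
generated by pairs of corresponding arguments of the constraints $K_f$, so
$X\sim X'$ implies $\ell X\approx\ell X'$. Thus each class is labelled
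entirely within $D$, or entirely by $*$. We define $\sigma$ by induction
along the acyclic graph, keeping $\lambda\sigma=\ell$.

On a class labelled within $D$, put $\sigma=\ell$; its only equations are
$X=c$ with $c\in D$, and they hold. All variables of a class labelled $*$
get one common value. This is $*$ if the class has no equation, and $c$ if
it has an equation $X=c$; in the latter case $c$ is unique and lies
outside $D$. Otherwise the value is $f(\sigma\bar Y)$, for an equation
$X=f(\bar Y)$ of the class. It lies outside $D$, and by~\eqref{eq:table}
and the constraints $K_f$ it does not depend on the equation chosen. So
$\sigma$ is a solution.

Finally, each constraint of $\Gamma_\F$ is an equation between $\F$-terms.
If a system of these has a solution $\sigma$ in $\HH$, then
$\lambda\sigma$ is a solution in $D\cup\{*\}$. This gives the converse
reduction.
\end{proof}

\subsection{Equivalence with a Given Language}\label{app:all}

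\begin{proof}[Proof of Lemma~\ref{lem:ca}]
Because of the padding, one machine recognizes the bad words in linear
space and polynomial time. After enlarging its alphabet, we may assume
that it has one tape and uses only the cells of $v\#$. Make its head sweep
back and forth, counting the sweeps on a separate track, and let it stop
after a polynomial number of sweeps that depends only on $|v|$.

A cellular automaton of radius one simulates this machine on the cyclic
word $v\#$, where $\#$ serves as both end markers and creates the head. A
one-way automaton simulates each step of that automaton in two steps,
first collecting pairs of neighbouring states and then applying the rule.
This shifts the configuration by one cell each time.

Let the cell in which the machine stops enter $\rej$ if $v$ is bad, and
let $\delta$ return $\rej$ whenever one of its arguments is $\rej$. The
time and place of stopping depend only on $|v|$, and can be found by
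simulation. They determine the time $\tm(|v|)$ from which, for a bad $v$,
the first cell is in state $\rej$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
At this stage each variable has at most one definition. A \emph{list
variable} is one whose definition has type $\#$, $0$, $1$ or $?$, and its
label is called its \emph{letter}. Call a variable \emph{ground} if it has
been identified with some $X_c$. If such a variable is defined as a node,
then $c$ is a node of the same type, since otherwise Decomposition would
have failed. Its arguments are then ground and its label is fixed. No
other labels are fixed.

Choose the letters in any way. The conditions from $\mathit{Init}$ and
$\mathit{Step}$ are monotone lower bounds on the labels of gates, and
those from $\mathit{Test}$ are upper bounds. Regard a fixed gate label as
both a lower and an upper bound. The conditions can then be met exactly
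when the least labels that satisfy the lower bounds also satisfy the upper
bounds. We determine for which letters this happens.

\smallskip\noindent\emph{Ground lists.}
If the arguments $U$ and $I$ of a gate are ground, so are those of the
gates $G_1,G_2$ in any $\mathit{Step}$ condition that bounds it from
below. Its least label thus depends only on fixed labels. This covers all
ground gates, and all tested gates whose argument $U$ is ground. We check
their upper bounds directly, and reject if one fails.

\smallskip\noindent\emph{Other lists.}
Fix a variable $U$ that is not ground. No gate with first argument $U$ is
ground. For a list variable $I$, let $\nx(I)$ be $U$ if $I$ has type $\#$,
and the tail $J$ of $I$ otherwise. By induction along the definitions
below $T$, a gate with arguments $U,I,T$ satisfies one of the following.
\begin{enumerate}
\item Its least label is empty for every choice of letters.
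\item The variable $T$ is a list of $t$ zeros followed by $\#$, and
$I,\nx(I),\dots,\nx^t(I)$ are list variables. For every choice of their
letters $a_0,\dots,a_t$, the least label is $\{\Delta(a_0\cdots a_t)\}$.
\end{enumerate}
Indeed, an $\mathit{Init}$ condition contributes the letter of $I$. A
$\mathit{Step}$ condition contributes nothing unless both $G_1$ and $G_2$
are of the second kind, and then it contributes exactly the stated value.

A test on a gate of the first kind always holds. Consider a tested gate of
the second kind, so that $I=U$. If $\#$ is not among $a_0,\dots,a_t$, then
$a_0\cdots a_t=v^{(t)}$ for the word $v=a_0\cdots a_t\mathsf p$. This word
is good, so the test holds by Lemma~\ref{lem:ca}. Otherwise the letters
along $U$ spell a word $v\#$, and $a_0\cdots a_t=v^{(t)}$. By the same
lemma, the test holds for all letters unless $t\geq\tm(|v|)$ and the types
along $U$ spell
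\[ ?^{|w|}\,w\,\#,\qquad\text{where $w=w(x)$ for some $x$}. \]
In this last case call $U$ \emph{critical}. The test then says that the
letters of its variables of type $?$ form a witness for $x$. The critical
variables can be found in polynomial time.

\smallskip\noindent\emph{Choosing the witnesses.}
Along a critical $U$, the fixed letters of type $?$ form a final segment
$\gamma$ of the required witness. It is necessary that $x$ have a witness
ending in $\gamma$. If this holds for every critical $U$, give each of
them the lexicographically first such witness. Two critical lists that
share a variable of type $?$ with unfixed letter also share everything
below it. They therefore have the same $x$ and $\gamma$, and the shared
variable has the same position in both. So the choices agree, and the
necessary condition is sufficient.

If $\gamma$ is empty, the condition is $x\in L$, and we ask the oracle.
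Otherwise some ground subterm of the input denotes a list of more than
$|w|$ nodes. Each node at least doubles the size of a ground term, so the
input has size at least $2^{|w|}$. We can then try all $2^{|w|}$ candidate
witnesses in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Decomposition preserves solvability, by injectivity of the heads,
disjointness of their ranges, and~\eqref{eq:overlap}. Its second rule is
applied at most once for each definition with head $h$; it adds a bounded
number of definitions, none with head $h$. Its first rule lowers the
number of definitions. So it takes polynomial time. Cyclic definitions
have no solution, by rank. For acyclic definitions, at most one for each
variable, every choice of labels extends to values of the variables. With
Lemma~\ref{lem:labels}, this decides $\SUD(\F_L)$ in polynomial time with
an oracle for $L$.

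Conversely, given $x$, put $w=w(x)$, $n=2|w|$ and $m=\tm(n)$. Take list
variables $U=I_0,I_1,\dots,I_n$ with types $?^{|w|}w\#$, time variables
$T_0,\dots,T_m$, and gates $G_{i,t}$ with arguments $U,I_i,T_t$, all with
one common variable $Z$. Impose $\mathit{Init}$ on each $G_{i,0}$. Impose
$\mathit{Step}$ with $G=G_{i,t+1}$, $G_1=G_{i,t}$ and $G_2=G_{i+1,t}$,
taking $i+1$ modulo $n+1$. Impose $\mathit{Test}$ on $G_{0,m}$. By
\eqref{eq:overlap}, this is a system of equations between $\F_L$-terms of
polynomial size.

In any solution, $U$ spells a word $\beta w\#$ and the label of each gate
contains the corresponding state of the automaton. The test and
Lemma~\ref{lem:ca} then show that $\beta$ is a witness for $x$. Given a
witness, we obtain a solution by labelling each gate with exactly that
state. So the system is solvable if and only if $x\in L$.
\end{proof}

\end{document}
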